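\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\DeclareMathOperator{\MSF}{MSF}

\begin{document}

\title{Why can you update your MST so fast? \\ (A short proof for the $k$-machine model)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a weighted graph on $n$ vertices is spread over $k$ machines, any two of which can exchange $O(\log n)$ bits per round. Gilbert and Li showed that its minimum spanning tree (MST) can be repaired after $k$ edge updates in $O(1)$ rounds. Their proof treats insertions and deletions separately, and it calls on two substantial earlier results: constant-round MST in the congested clique, and Lenzen's routing and sorting theorem.

We give a short proof that assumes only textbook facts about spanning trees. We glue the endpoints of the updates into one vertex, apply the updates, and unglue. Gluing and ungluing are both spanning forest problems on $O(k)$ nodes, and we solve such problems directly. The algorithm is deterministic, initialises in $O(n/k+1)$ rounds, and handles in $O(1)$ rounds any batch of updates with $O(k)$ endpoints in total. A machine that stores $m_i$ edges uses $O(k+m_i)$ words of space.
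\end{abstract}

\maketitle

\section{Introduction}

A cluster that stores a changing graph would rather repair its minimum spanning tree than recompute it. In the $k$-machine model~\cite{klauck15}, a machine can hear about $O(k)$ changes in one round. The main theorem of Gilbert and Li~\cite[Theorem~6.1]{gilbert20} says that the repair can keep this pace. After $O(n/k+\log n)$ rounds of initialisation, a batch of $k$ updates costs $O(1)$ rounds, deterministically for insertions and with high probability for deletions.

The argument behind this statement is long. For insertions, it decomposes the tree into paths and locates their branching vertices. For deletions, it uses Lenzen's routing and sorting~\cite{lenzen13} to set up an MST instance in the congested clique. That instance goes to the algorithm of Jurdzi\'nski and Nowicki~\cite{jurdzinski18}, which in turn reduces it to many connectivity instances and solves these in parallel with graph sketches.

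This paper proves the theorem without any of these components. The proof rests on two observations.

The first is that a batch is invisible once its endpoints are glued into a single vertex, since every updated edge becomes a loop. So we only need to glue and unglue $O(k)$ vertices. The edges that leave the tree when we glue form a \emph{maximum} spanning forest of a graph on $O(k)$ nodes, which can be read off an Euler tour. The edges that enter when we unglue form a \emph{minimum} spanning forest of another graph on $O(k)$ nodes. To initialise, we start with everything glued and unglue $k$ vertices at a time.

The second observation gives these small forests directly. In a simple graph on $N$ nodes, consider the edges that are not among the $2d-1$ lightest at either endpoint. From their point of view, lighter edges have already merged the nodes into at most $N/d$ clusters, so at most $N/d$ of them remain candidates. The clusters can be found with one pointer per node. Doing this for all powers of two $d$ at once leaves fewer than $3N$ edges, which every machine can learn.

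The resulting theorem, Theorem~\ref{thm:main}, is slightly stronger than the original. It is deterministic, its initialisation has no $\log n$ term, and it limits only the number of endpoints in a batch. Gilbert and Li also give a lower bound and a version for the MPC model. These are separate results, and we do not revisit them.

\section{Background and Related Work}

Dynamic spanning trees on a cluster were studied by Italiano et al.~\cite{italiano19}, who used Euler tours to process one update at a time. Independently of Gilbert and Li, Nowicki and Onak~\cite{nowickionak21} maintained an exact MST under batches in the MPC model using top trees, and Anderson et al.~\cite{anderson20} handled batches of insertions in shared memory using compressed path trees. Both fully dynamic batch algorithms~\cite{gilbert20,nowickionak21} use constant-round static MST as a black box.

The simplest earlier proof that we know for this black box is Nowicki's~\cite{nowicki21}. It thins the graph to $O(N^{3/2})$ edges by Korhonen's sparsification~\cite{korhonen16}, applies the reduction of Hegeman et al.~\cite{hegeman15} to obtain $\sqrt N$ connectivity instances, and solves these in parallel by clustering and further sparsification. Lenzen's routing is used throughout. That algorithm is deterministic and can be substituted into~\cite{gilbert20}, so determinism alone is not new here.

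Section~\ref{sec:small} borrows from this line of work. Clustering through a choice two steps away appears, for unweighted graphs, in~\cite{jurdzinski18,nowicki21}, and Nowicki also sums a geometric series over size classes. Ordering neighbourhoods by radius and keeping disjoint ones is familiar from facility location~\cite{shmoys97}. Discarding edges by local spanning forests is the filtering method~\cite{lattanzi11}. What we add is to classify edges by their positions in the sorted adjacency lists. This makes the clustering respect the weights and removes the reduction to connectivity.

The dynamic part also has precedents. Euler tour trees are due to Henzinger and King~\cite{henzinger99}, and we use Tarjan's version with loops~\cite{tarjan97}. Lemmas~\ref{lem:share} and~\ref{lem:cutlink} are variants of the rerouting and $k$-way merging lemmas of~\cite{gilbert20}, and we prove both in full. Contracting the tree edges that a batch cannot affect goes back to Eppstein~\cite{eppstein94}. Lemma~\ref{lem:dual} is an instance of the planar duality between minimum and maximum spanning trees, which Eppstein et al.~\cite{eppstein92} used for dynamic plane graphs. We apply it to a tree with glued vertices and prove it directly. In a similar spirit, Foerster et al.~\cite{foerster21} find the changes to an Euler tour tree by solving matroid basis problems in the CONGEST model.

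\section{Models and Problems}

We work in the setting of~\cite{gilbert20}. The input is a weighted undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and maximum degree $\Delta$.

\subsection*{$k$-Machine Model}

\noindent\textbf{Communication:} There are $k$ machines, which work in synchronous rounds. In a round, each machine may send one word to each other machine. A word has $O(\log n)$ bits and can hold a vertex identifier, a weight or a machine index. Only rounds are counted.

\noindent\textbf{Graph distribution:} Each vertex has a \textbf{host} machine, which stores its incident edges. The model chooses hosts at random, but our proof works for every choice.

\noindent\textbf{Space restrictions:} Let $m_i$ be the number of edges stored on machine $i$. During a batch, we take the larger of its values before and after. We allow machine $i$ to use $O(k+m_i)$ words. This is the requirement of~\cite{gilbert20}, namely $O(k)$ words plus a constant factor over the input, where the input of a machine is written as $m/k+\Delta$. In particular, our space is $O(\max\{k,m/k+\Delta\})$ whenever the input itself fits in that much space.

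\subsection*{MST and Dynamic MST}

We break ties by the identifiers of the endpoints, so that all weights are distinct. The graph need not be connected, and we maintain its unique minimum spanning forest $\MSF(G)$. Each machine must know which of its edges belong to this forest.

A \textbf{batch} is a set of edge insertions, deletions and weight changes. Each update is revealed only to the hosts of its two endpoints.

\section{Preliminaries}

We need four standard facts and one communication primitive.

\subsection*{Spanning Forests}

Let $H$ be a multigraph with distinct weights. A loop counts as a cycle, and so does a pair of parallel edges.
\begin{description}
\item[(F1)] An edge is in $\MSF(H)$ if and only if it is the lightest edge leaving some set of nodes.
\item[(F2)] An edge is outside $\MSF(H)$ if and only if it is the heaviest edge of some cycle. Equivalently, its ends are joined by a possibly empty walk of lighter edges.
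\item[(F3)] Removing edges outside $\MSF(H)$ does not change the forest. So by (F2), any set of edges may be replaced by its own minimum spanning forest.
\item[(F4)] If $F\subseteq\MSF(H)$, then $\MSF(H)=F\cup\MSF(H/F)$, where $H/F$ is $H$ with the edges of $F$ contracted.
\end{description}
Reversing the order of the weights gives the same facts for maximum spanning forests. We call the vertices of auxiliary graphs \textbf{nodes}. Each edge of an auxiliary graph stands for an edge of $G$, whose weight and identity it carries in $O(1)$ words.

\subsection*{Sharing within Teams}

\begin{lemma}\label{lem:share}
Consider disjoint teams of machines, with membership known to all, such that each team holds $O(k)$ words in total. In $O(1)$ rounds and $O(k)$ space, every member of every team can learn all the words of its team.
\end{lemma}

\begin{proof}
Teammates tell each other how many words they hold. They then number the team's words consecutively, so that each member holds an interval. Word $t$ is sent to machine $1+(t\bmod k)$, which forwards it to the whole team. On the first hop a link carries $O(1)$ words, since the sender holds an interval of length $O(k)$. On the second hop it carries $O(1)$ words, since the receiver is in only one team.
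\end{proof}

To \textbf{broadcast} $O(k)$ words is to apply the lemma with all machines in one team.

\section{MST on Few Nodes}\label{sec:small}

This section supplies the static subroutine.

\begin{theorem}\label{thm:small}
Let $H$ be a multigraph with distinct weights on $O(k)$ nodes, whose node set is known to all machines. Suppose that each edge is held by at least one machine. Then all machines can learn $\MSF(H)$ deterministically in $O(1)$ rounds, each using $O(k)$ words beyond its input.
\end{theorem}

Add isolated nodes until the number $N$ of nodes is a positive multiple of $k$, and let each machine simulate $N/k=O(1)$ machines. We may then assume that nodes and machines are both numbered $1,\dots,N$.

\subsection{Sending edges to their endpoints}

Each machine first reduces its edges to their minimum spanning forest. It does so in $O(N)$ space by scanning them and dropping the heaviest edge of any cycle that forms. It then roots its trees and, for each non-root node $v$, sends the edge between $v$ and its parent to machine $v$.

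Machine $v$ has now received at most $N$ edges, all incident to $v$. For each $u$, it sends the lightest of its $uv$-edges, if there is one, to machine $u$. Both machines keep only the lightest $uv$-edge that passed between them.

In each of these two steps, a machine sends at most one edge per link. By (F3), the forest has not changed. So from now on \emph{$H$ is simple, and machine $v$ knows the edges at node $v$.}

\subsection{Clusters}

Each node lists its edges by increasing weight, in positions $1,2,\dots$. The \textbf{rank} of an edge is the smaller of its two positions. A \textbf{scale} is a number $d\in\{1,2,4,\dots\}$ with $2d<N$. Let $E_d$ be the set of edges with rank in $[2d,4d)$. Every edge has rank $1$ or lies in some $E_d$.

Fix a scale $d$. Let $V_d$ be the set of nodes of degree at least $2d$; it contains both ends of every edge of $E_d$. For $v\in V_d$, define:
\begin{itemize}
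\item $\Gamma_d(v)$, the set of the $d$ neighbours in positions $d,\dots,2d-1$ of its list;
\item $\rho_d(v)$, the weight of its edge in position $2d-1$.
\end{itemize}
Order $V_d$ lexicographically by the pairs $(\rho_d(v),v)$, and set
\[
p_d(v)=\text{the first } u\in V_d \text{ with } \Gamma_d(u)\cap\Gamma_d(v)\neq\emptyset .
\]
Since $u=v$ qualifies, $p_d(v)$ is no later than $v$. Following the pointers from $v$ therefore leads to a fixed point $c_d(v)$, which we call a \textbf{centre}. Let $H_d$ be the multigraph on the centres in which each edge $uv\in E_d$ joins $c_d(u)$ to $c_d(v)$.

\begin{lemma}\label{lem:cluster}
The multigraph $H_d$ has at most $N/d$ nodes, and $\MSF(H)\cap E_d\subseteq\MSF(H_d)$.
\end{lemma}

\begin{proof}
If the sets $\Gamma_d$ of two distinct nodes meet, the later node is not a fixed point. So the centres have disjoint sets of size $d$, and there are at most $N/d$ centres.

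A node $v$ is joined to $p_d(v)$, through a node of $\Gamma_d(v)\cap\Gamma_d(p_d(v))$, by two edges of weight at most $\rho_d(v)$. Since $\rho_d$ never increases along pointers, $v$ is joined to $c_d(v)$ by a walk whose edges all weigh at most $\rho_d(v)$. An edge of $E_d$ at $v$ has position at least $2d$, so it is heavier than every edge of this walk.

Now let $e\in E_d\setminus\MSF(H_d)$. By (F2), its ends in $H_d$ are joined by a walk of lighter edges of $E_d$. For each endpoint $v$ in $H$ of one of these edges, or of $e$, add the walk from $v$ to $c_d(v)$. The result connects the ends of $e$ in $H$ by edges lighter than $e$. Hence $e\notin\MSF(H)$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Assign to scale $d$ the team of machines $d,\dots,2d-1$. These teams are disjoint. All scales run at once.
\begin{enumerate}
\item The two ends of each edge exchange its positions, and so learn its rank.

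\item Each $v\in V_d$ sends $(d,\rho_d(v))$ to every $x\in\Gamma_d(v)$. Machine $x$ replies with the least pair $(\rho_d(u),u)$ among the nodes $u$ that wrote to it at scale $d$. The least reply tells $v$ its pointer $p_d(v)$.

For fixed $v$, the sets $\Gamma_d(v)$ of different scales are disjoint. So $v$ sends at most one question to each $x$.

\item Each $v\in V_d$ sends $p_d(v)$ to every machine $j$ of team $d$. It also sends to $j$ its edges in positions $2j$ and $2j+1$, each provided that it exists and that its rank equals this position.

This is $O(1)$ words per link. The edges received by team $d$ are exactly those of $E_d$, and every member can compute the whole map $c_d$.

\item Each member of team $d$ views the edges it received as edges of $H_d$, and keeps their minimum spanning forest. By Lemma~\ref{lem:cluster} it keeps fewer than $N/d$ edges, so the team holds fewer than $N$. The team shares them by Lemma~\ref{lem:share}, and machine $d$ computes $\MSF(H_d)$.

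\item The forests $\MSF(H_d)$ and the lightest edge of every node are broadcast. Their total size is at most $\sum_d N/d+N<3N$.
\end{enumerate}
The broadcast includes every edge of rank $1$, so by Lemma~\ref{lem:cluster} it includes all of $\MSF(H)$. By (F3), each machine can now compute $\MSF(H)$ on its own. There are $O(1)$ rounds, and each machine stores $O(N)$ words.
\end{proof}

\section{Euler Tours}

We now describe how a forest $F\subseteq E$ is stored. We regard $F$ as a forest on all of $V$, so some of its trees may be single vertices.

\subsection{Data structures}

In a tree of $F$, replace each edge $uv$ by two arcs $(u,v)$ and $(v,u)$, and put a loop at each vertex. A \textbf{tour} of the tree is a closed walk that uses each of these arcs and loops exactly once. We write it as a sequence and call its entries \textbf{symbols}. Any cyclic rotation of a tour is a tour.

Each tree has a chosen tour and a \textbf{name}, which is one of its vertices. The \textbf{label} of a symbol consists of the name of its tree, the length of the tour, and the position of the symbol. The label of a vertex is that of its loop.

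We say that $F$ is \textbf{labelled} if every machine stores, with each of its edges, the labels of both endpoints, and also the labels of both arcs if the edge is in $F$. This takes $O(m_i)$ words. A one-vertex tree $v$ has the label $(v,1,1)$. So isolated vertices need no storage, and the empty forest can be labelled without communication.

\subsection{Maintaining the data structures}

\begin{lemma}\label{lem:cutlink}
Let $F$ be labelled. Suppose that all machines know sets $C\subseteq F$ and $L\subseteq E\setminus F$ of $O(k)$ edges such that $(F\setminus C)\cup L$ is a forest. Then this forest can be labelled in $O(1)$ rounds, with $O(k)$ working space.
\end{lemma}

\begin{proof}
To cut an edge $uv$, rotate its tour into the form $(u,v)\,Y\,(v,u)\,X$. Then $X$ and $Y$ are tours of the two resulting trees. To link $u$ and $v$, rotate their tours $X$ and $Y$ to begin with the loops at $u$ and $v$. Then $X\,(u,v)\,Y\,(v,u)$ is a tour of the joined tree.

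Mark the arcs of $C$ and the loops at the endpoints of $C\cup L$, and let the hosts broadcast their labels. The marked symbols split the tours that contain them into $O(k)$ blocks of unmarked symbols. Every machine knows the tree name and the range of positions of each block.

The two operations never split a block. So each machine can treat every block as a single entry, and perform all cuts and then all links locally, in an order fixed by vertex identifiers. It names each resulting tree after its smallest marked vertex. From the block lengths, it obtains the new label of each marked symbol, each new arc, and the first symbol of each block.

Any other stored label either lies in a block, where it keeps its offset, or belongs to an unaffected tree. All machines perform the same computation, so all copies of a label agree.
\end{proof}

\section{Batch Dynamic MST}

We can now prove the theorem of Gilbert and Li, in the following form.

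\begin{theorem}\label{thm:main}
In the $k$-machine model, for any assignment of vertices to hosts, a deterministic algorithm maintains $\MSF(G)$ with the following guarantees.
\begin{itemize}
\item A batch whose updates have $O(k)$ distinct endpoints takes $O(1)$ rounds in the worst case. This includes every batch of $k$ insertions and deletions.
\item Initialisation takes $O(n/k+1)$ rounds, and none is needed if the graph starts with no edges.
\item Machine $i$ uses $O(k+m_i)$ words of space.
\end{itemize}
\end{theorem}

For $A\subseteq V$, let $G/A$ be the multigraph obtained by gluing the vertices of $A$ into one node, with $G/\emptyset=G$. Define
\[
F_A=\MSF(G/A),
\]
viewed as a set of edges of $G$. The forest we must maintain is $F_\emptyset$.

\begin{lemma}\label{lem:basic}
For every $A\subseteq V$:
\begin{enumerate}
\item[(a)] $F_A\subseteq F_B$ for all $B\subseteq A$. In particular, $F_A$ is a forest in $G$.
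\item[(b)] Each tree of $F_A$ contains at most one vertex of $A$. If it contains none, then no edge of $G$ leaves it.
\item[(c)] Updating edges with both ends in $A$ does not change $F_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every cut of $G/A$ is a cut of $G/B$, so (F1) gives (a). For (b), a path between two vertices of $A$ would contain a cycle of $G/A$. A tree that avoids $A$ is also a tree of the spanning forest of $G/A$, so no edge leaves it. The edges in (c) are loops of $G/A$.
\end{proof}

It remains to show how to pass from $F_\emptyset$ to $F_A$ and back.

\subsection{Gluing}

Let $F=F_\emptyset$ be labelled. Call the vertices of $A$ \textbf{terminals}, and call a tree of $F$ \textbf{touched} if it contains a terminal.

Read the tour of each touched tree cyclically, and break it at the loops of the terminals. This gives $|A|$ \textbf{segments} in all, each a walk from one terminal to the next. Let $D$ be the multigraph whose nodes are the segments, in which each edge of a touched tree joins the segments containing its two arcs. Let $R$ be the \emph{maximum} spanning forest of $D$.

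For example, if the tree is a star and the terminals are its leaves, then $D$ is a cycle and $R$ contains all edges but the lightest.

\begin{lemma}\label{lem:dual}
$F_A=F\setminus R$.
\end{lemma}

\begin{proof}
Let $e\in F\setminus R$ lie in the tree $T$. We first find a set $S$ of non-terminal vertices such that $e$ is the lightest edge of $F$ leaving $S$. If $T$ is not touched, take either side of $T-e$.

Otherwise, by (F2) for maximum forests, $e$ is the lightest edge of a cycle $Z$ of $D$. The edges of $Z$ all come from $T$. Colour the vertices of $T$ with two colours, so that the colour changes exactly across the edges of $Z$; this is possible because $T$ is a tree. The number of times a segment traverses an edge of $Z$ is its degree in the cycle $Z$, which is $0$ or $2$. Thus each segment starts and ends in the same colour, and so all terminals of $T$ have the same colour. Let $S$ be the other colour class. The edges of $F$ leaving $S$ are exactly those of $Z$, as required.

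In both cases, the lightest edge of $G$ leaving $S$ lies in $F$ by (F1), so it is $e$. Since $S$ avoids $A$, the same edges leave $S$ in $G/A$, and so $e\in F_A$. With Lemma~\ref{lem:basic}(a), this gives $F\setminus R\subseteq F_A\subseteq F$.

Finally, suppose that $t$ trees are touched. They break into at least $|A|$ trees of $F_A$ by Lemma~\ref{lem:basic}(b), while $D$ has $|A|$ nodes and at least $t$ components. Hence $|F\setminus F_A|\ge|A|-t\ge|R|$, which forces $F_A=F\setminus R$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Suppose that $F_\emptyset$ is labelled and that all machines know a set $A$ of $O(k)$ vertices. Then $F_A$ can be found and labelled in $O(1)$ rounds.
\end{lemma}

\begin{proof}
Broadcast the labels of the terminals, and identify each segment with the terminal at which it starts. By comparing labels, a machine finds the segment of each arc that it stores in a touched tree. So the machines hold the edges of $D$. Compute $R$ by Theorem~\ref{thm:small}, with the order of the weights reversed, and cut it by Lemma~\ref{lem:cutlink}.
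\end{proof}

\subsection{Ungluing}

In the next lemma the set $A$ may be large, and the machines need not know it.

\begin{lemma}[Ungluing]\label{lem:unglue}
Suppose that $F_A$ is labelled and that all machines know a set $U\subseteq A$ of $O(k)$ vertices. Then $F_{A\setminus U}$ can be found and labelled in $O(1)$ rounds.
\end{lemma}

\begin{proof}
Let $B=A\setminus U$ and $Q=(G/B)/F_A$. By Lemma~\ref{lem:basic}(a) and (F4),
\[
F_B=F_A\cup\MSF(Q).
\]
By Lemma~\ref{lem:basic}(b), $Q$ has a separate node for each $u\in U$, namely the tree of $F_A$ containing $u$. The trees that meet $B$, if any, together form one more node. No edge leaves any remaining node. We can therefore merge all nodes other than those of $U$ into a single node $*$ without changing $\MSF(Q)$.

Broadcast the labels of $U$. An endpoint of an edge belongs to the node $u$ if it has the same tree name as $u$, and to $*$ if there is no such $u$. So the machines hold the edges of a multigraph on the node set $U\cup\{*\}$. Compute its minimum spanning forest by Theorem~\ref{thm:small}, and link it by Lemma~\ref{lem:cutlink}.
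\end{proof}

\subsection{Updates and initialisation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Between batches, we keep $F_\emptyset$ labelled. When a batch arrives, let $A$ be the set of its endpoints, and do the following.
\begin{enumerate}
\item Broadcast $A$, each vertex being announced once by its host. Pass to $F_A$ by Lemma~\ref{lem:glue}.
\item Broadcast the new labels of $A$. Apply the updates locally, storing these labels with the inserted edges. By Lemma~\ref{lem:basic}(c), the labelled forest is also $F_A$ for the updated graph.
\item Pass to $F_\emptyset$ by Lemma~\ref{lem:unglue} with $U=A$.
\end{enumerate}
This takes $O(1)$ rounds.

To initialise, let $A$ be the set of all non-isolated vertices. Then $F_A$ is empty, so it is labelled without communication. The machines tell each other how many vertices of $A$ they host, and thereby number these vertices consecutively. They then repeatedly broadcast the next $k$ vertices, or all that remain, and unglue them by Lemma~\ref{lem:unglue}. After at most $\lceil n/k\rceil$ repetitions they reach $F_\emptyset$.

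Machine $i$ keeps $O(1)$ words per edge. Lemma~\ref{lem:share}, Theorem~\ref{thm:small} and Lemma~\ref{lem:cutlink} each use $O(k)$ further words, which are released afterwards. No step uses randomness.
\end{proof}

\section{Conclusion}

A batch of updates with $O(k)$ endpoints costs two spanning forest computations on $O(k)$ nodes, one maximum and one minimum. Each takes $O(1)$ rounds, with no communication primitive beyond a two-hop relay. With one node per machine, Section~\ref{sec:small} is also a self-contained proof of Nowicki's theorem~\cite{nowicki21} that MST takes $O(1)$ deterministic rounds in the congested clique. It would be interesting to know whether gluing simplifies the known MPC algorithms to the same extent.

\end{document}
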